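# A SHORT PROOF OF THE REGRET BOUND FOR BANDITS UNDER ADVERSARIAL CORRUPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a $k$-armed Gaussian bandit in which each observed reward is replaced, with probability $\epsilon<\frac12$, by a value that an adaptive adversary chooses. The main theorem of *Online Learning under Adversarial Corruptions* asserts that pseudo-regret $\tilde O(\sigma\sqrt{kT})+O(\sigma\epsilon T)$ is achievable in this model. We give a short proof that never estimates a mean. It counts the rewards below one fixed level, and applies the Azuma–Hoeffding inequality to the best arm and linearity of expectation to the others. The algorithm is a known quantile version of UCB, and it needs neither $\sigma$, nor $\epsilon$, nor a bound on the means. Our statement has an additive term logarithmic in $T$, and constants that grow as $\epsilon\to\frac12$. The original statement omits both, and we prove that no algorithm can avoid either.

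## 1 INTRODUCTION

Optimistic bandit algorithms (Lai & Robbins, 1985; Auer et al., 2002) are usually analyzed in two stages. One first shows that every arm's estimate stays close to its mean, and then deduces that an arm which is played often must be nearly optimal. Krishnamurthy (2025) gives a minimal account of this template. Under Huber's contamination model (Huber, 1964) the first stage carries the difficulty, because it requires a concentration theorem for a robust estimator.

In this work we dispense with that theorem. Our subject is the stochastic bandit guarantee of *Online Learning under Adversarial Corruptions* (Anonymous), which we call the source paper. It is Theorem 1 there, restated for a specific algorithm as Theorem 4. We do not treat that paper's extensions to contextual bandits and MDPs.

In the model, arm $i\in\{1,\dots,k\}$ has true reward distribution $\mathcal N(\mu_i,\sigma^2)$. At time $t$ the learner pulls an arm $i_t$ and observes $\tilde r_t\sim(1-\epsilon)\mathcal N(\mu_{i_t},\sigma^2)+\epsilon Q_t$. The adversary picks $Q_t$ knowing the means, the history and $i_t$. Let $i^*$ be a best arm, let $\Delta_i=\mu_{i^*}-\mu_i$, and let $\Delta_{\max}=\max_i\Delta_i$. Write $N_i$ for the number of pulls of arm $i$ in $T$ steps, and $\bar N_i=\mathbb E N_i$. The pseudo-regret, measured on the true rewards, is

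$$\mathsf{Reg}=\sum_i\Delta_i\bar N_i.\tag{1}$$

**Overview of results.** We prove the following guarantee.

**Theorem 1 (Informal Theorem).** *Let $\epsilon\le\epsilon_0<\frac12$. An efficient algorithm that is given only $k$ and $T$ has pseudo-regret*

$$O\Big(\sigma\sqrt{kT\log T}+\sigma\epsilon T+\log T\sum_i\Delta_i\Big),$$

*where the constant depends only on $\epsilon_0$. In particular, its pseudo-regret is $\tilde O(\sigma\sqrt{kT})+O(\sigma\epsilon T)$ whenever $T\ge k(\Delta_{\max}/\sigma)^2$.*

The source paper displays neither the third term nor the dependence on $\epsilon_0$. Read as a bound uniform in all parameters, its statement is false: Lemma 2 shows that every algorithm needs both corrections. The same lemma shows that our coefficient of $T$ is optimal up to a factor $1-1/k$.

A change of algorithm is also forced, since the source paper's median-based algorithm can lose $\epsilon\Delta_{\max}T/2$ however small $\sigma$ is (Lemma 1). Section 3, which the main proof does not use, gives a valid bound for that algorithm and shows that a longer initial phase repairs it.

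The closest earlier analyses rest on concentration of a robust estimator. Kapoor et al. (2019) and the source paper use the median, and the latter imports its concentration bound from Lai et al. (2016). Niss & Tewari (2020) prove concentration for trimmed and shorth means when each arm's corrupted fraction is capped at all times. Agrawal et al. (2023) prove a median bound for all $\epsilon<\frac12$ and obtain asymptotically optimal instance-dependent regret when $\epsilon$ and $\sigma$ are known. In a different corruption model, Jin & Zhou (2026) feed reward signs to an adversarial bandit algorithm, assuming unit variance and means in $[-1,1]$.

**Techniques.** We use an order statistic as the index, so that comparing an index with a level $x$ amounts to counting the rewards below $x$. The analysis fixes a single level, slightly below $\mu_{i^*}$. A tail bound for coin tosses keeps the index of the best arm above it. Every arm that is played must then have a small count, whereas the count of a bad arm drifts upward. Taking expectations bounds the number of its pulls. There is no concentration theorem for an estimator, no tail bound for any suboptimal arm, no union bound over arms, and no separate initial phase.

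The ingredients are known. The index is that of the QUCB algorithm of Szörényi et al. (2015), taken at the median and with a different width; see also Howard & Ramdas (2019). Comparing indices with a fixed level below the best mean is familiar from Lai & Robbins (1985) and Cappé et al. (2013). Bounding an expected sample size through a drift is due to Wald (1945). Our contribution is to combine them into a direct proof of Theorem 1.

## 2 STOCHASTIC BANDITS

Assume $k\ge2$, $T\ge3$ and $\sigma>0$. Logarithms are natural, and $\Phi$ is the standard normal distribution function. Our upper bounds use only one property of the model: for every Borel set $A$,

$$\Pr(\tilde r_t\in A\mid\text{history},\,i_t)\ \ge\ (1-\epsilon)\,\mathcal N(\mu_{i_t},\sigma^2)(A).\tag{2}$$

The only outside result in the main proof is the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967). If $\xi_1,\dots,\xi_n\in\{0,1\}$ satisfy $\Pr(\xi_j=1\mid\xi_1,\dots,\xi_{j-1})\le p$ for all $j$, then for $s\ge0$,

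$$\Pr(\xi_1+\dots+\xi_n\ge np+s)\le e^{-2s^2/n}.\tag{3}$$

**One corruption can defeat the median.** The source paper's algorithm, which we call *median UCB*, plays each arm once and thereafter plays an arm of largest index. The index of an arm with $n$ observations is their median plus $4\sigma\sqrt{L/n}$. Here $L=\log(kT\mu_{\max})$, and $\mu_{\max}$ is an upper bound on the means, which we take to be at least $1$.

**Lemma 1.** *For all $\epsilon\in(0,\frac12)$ and $\Delta,\sigma>0$, there is a two-armed instance with gap $\Delta$ on which median UCB has pseudo-regret at least $\epsilon\Delta T/2$.*

*Proof.* Let $Q_t$ be a point mass at $-M$ on the first pull of the best arm, and the true distribution at all other times. With probability $\epsilon$ the index of the best arm becomes $-M+4\sigma\sqrt L$. As $M\to\infty$, the probability that every observation of the other arm exceeds this value tends to $1$, and in that case the best arm is never played again. The pseudo-regret is thus at least $(\epsilon-o(1))\Delta(T-1)$, which exceeds $\epsilon\Delta T/2$ for large $M$. □

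The step that fails in the source paper is its inequality (8), which asserts that the median is accurate with high probability even after one observation. The following index instead stays infinite until there are enough observations. If the observed rewards of arm $i$ are $y_1\le\dots\le y_n$, set

$$\gamma_i=y_r,\qquad r=\Big\lfloor \frac n2+\sqrt{n\log T}\Big\rfloor+1,\tag{4}$$

with $\gamma_i=+\infty$ when $r>n$. The algorithm is given in Figure 1. With balanced search trees, each step takes $O(\log(kT))$ operations.

> **Input:** The number of arms $k$ and the horizon $T$.
>
> For $t=1,\dots,T$, play an arm whose index (4) is largest, breaking ties arbitrarily.

Figure 1: Quantile UCB.

To state the guarantee, define $b\ge0$, a function $D$ and a constant $\kappa>0$ by

$$(1-\epsilon)\Phi(b)=\tfrac12,\qquad D(u)=(1-\epsilon)\Phi(b+u)-\tfrac12,\qquad\kappa=D(1).$$

The number $\sigma b$ is the worst-case bias of the median (Huber, 1964). Since $D(0)=0$ and $D$ is increasing and concave on $[0,\infty)$,

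$$D(u)\ge\kappa\min(u,1)\qquad\text{for }u\ge0.\tag{5}$$

**Theorem 2.** *For every $\epsilon\in[0,\frac12)$, all means and every adversary, the algorithm in Figure 1 satisfies*

$$\mathsf{Reg}\le\frac{2\sigma}{\kappa}\sqrt{kT\log T}+2\sigma bT+\frac{4\log T}{\kappa^2}\sum_i\Delta_i.$$

*Proof.* Fix the level $x=\mu_{i^*}-\sigma b$, and call an observed reward *low* if it is smaller than $x$. The *score* of an arm is the number of its low rewards minus half the number of its pulls. By (4), an arm that has been pulled $n$ times satisfies

$$\gamma_i\ge x\iff\text{its score is at most }\sqrt{n\log T}.\tag{6}$$

*The best arm.* By (2), each reward of $i^*$ is low with conditional probability at most $1-(1-\epsilon)\Phi(b)=\frac12$. Let $\xi_j$ indicate that $i^*$ receives a $j$th pull and that its reward is low. Apply (3) with $p=\frac12$ and $s=\sqrt{n\log T}$, and sum over $1\le n\le T$. By (6), the event $B$ that $\gamma_{i^*}$ ever falls below $x$ has probability at most $1/T$.

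*The other arms.* Put $g_i=\Delta_i-2\sigma b$. Take an arm with $g_i>0$, let $S_i$ be its final score, and put $d_i=D(g_i/\sigma)$. Since $(x-\mu_i)/\sigma=b+g_i/\sigma$, each of its rewards is low with conditional probability at least $\frac12+d_i$, by (2). Each pull therefore adds at least $d_i$ to the score in conditional expectation, so $\mathbb ES_i\ge d_i\bar N_i$.

Outside $B$, an arm is played only when its index is at least $x$. Applying (6) just before the last pull of arm $i$, if there is one, gives $S_i\le\sqrt{N_i\log T}+\frac12$. On $B$ we have $S_i\le T/2$. Jensen's inequality now gives

$$d_i\bar N_i\le\mathbb ES_i\le\sqrt{\bar N_i\log T}+1,\qquad\text{and hence}\qquad d_i\sqrt{\bar N_i}\le2\sqrt{\log T}.\tag{7}$$

(If $\bar N_i\ge1$, divide by $\sqrt{\bar N_i}$. Otherwise the conclusion holds because $d_i<1$.)

*Summing.* By (5) and (7),

$$g_i\bar N_i\le\frac{2\sigma}{\kappa}\sqrt{\bar N_i\log T}\quad\text{if }g_i\le\sigma,\qquad\quad g_i\bar N_i\le\frac{4\Delta_i\log T}{\kappa^2}\quad\text{if }g_i>\sigma.$$

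The theorem follows because $\mathsf{Reg}=2\sigma bT+\sum_ig_i\bar N_i$ and $\sum_i\sqrt{\bar N_i}\le\sqrt{kT}$. □

On $[0,\epsilon_0]$, $b$ is a smooth function of $\epsilon$ that vanishes at $0$, and $\kappa$ is continuous and positive. Thus $b=O(\epsilon)$ and $1/\kappa=O(1)$, which gives Theorem 1. Its last sentence holds because $k\Delta_{\max}\le\sigma\sqrt{kT}$ in the stated range.

Inequality (7) also contains an instance-dependent guarantee: $\bar N_i\le4\kappa^{-2}\max(1,\sigma^2/g_i^2)\log T$ whenever $\Delta_i>2\sigma b$. The proof applies equally to arms with different variances, all at most $\sigma^2$.

We next show that the last two terms of Theorem 2 are needed. Part (a) below is the classical overlap of contamination neighborhoods (see Chen et al., 2018; Agrawal et al., 2023). Part (b) is a change of measure in the manner of Lai & Robbins (1985).

**Lemma 2.** *Let $\epsilon\in(0,\frac12)$, $T>k$ and $\Delta,\sigma>0$. Fix any algorithm, which may know all these parameters.*

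*(a) On some instance with $\Delta_{\max}=2\sigma b$, its pseudo-regret is at least $2\sigma bT(1-1/k)$.*

*(b) On some instance with means in $[-\Delta,\Delta]$, its pseudo-regret is at least $\dfrac{(k-1)\Delta\log(T/k)}{8\log(1/\epsilon)}$.*

*Proof.* (a) Let $f_0$ and $f_1$ be the densities of $\mathcal N(0,\sigma^2)$ and $\mathcal N(2\sigma b,\sigma^2)$. The function $f=(1-\epsilon)\max(f_0,f_1)$ has integral $2(1-\epsilon)\Phi(b)=1$, so it is an $\epsilon$-contamination of both. Give one arm mean $2\sigma b$ and the others mean $0$, and let the adversary give every observation density $f$. The behavior of the algorithm does not depend on which arm is best, so we may choose the best arm to have $\bar N_i\le T/k$.

(b) Let $h=\log(T/k)/(2\log(1/\epsilon))$. Then $\epsilon^h=\sqrt{k/T}$ and $h\le\sqrt{T/k}\le T/2$, and the claimed bound is $(k-1)\Delta h/4$. First let $\mu_1=0$, let all other means be $-\Delta$, and let $Q_t$ be the true distribution. If $\bar N_j\ge h/2$ for all $j\ge2$, we are done. Otherwise Markov's inequality gives a $j\ge2$ with $\Pr(N_j\le h)\ge\frac12$.

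Now raise $\mu_j$ to $\Delta$, and let $Q_t=\mathcal N(-\Delta,\sigma^2)$ whenever arm $j$ is pulled. The likelihood of any history is at least $\epsilon^{N_j}$ times its former value, so now $\Pr(N_j\le h)\ge\epsilon^h/2$. Every other arm has gap at least $\Delta$. Hence the pseudo-regret is at least $\Delta(T-h)\epsilon^h/2\ge\Delta\sqrt{kT}/4\ge k\Delta h/4$. □

The bound in (b) does not shrink with $\sigma$, so the additive term cannot be dropped. Since $b\to\infty$ as $\epsilon\to\frac12$, part (a) shows that the constant in $O(\sigma\epsilon T)$ must depend on $\epsilon_0$.

## 3 THE MEDIAN-BASED ALGORITHM

The proof of Theorem 1 is complete. As a supplement, we apply the same counting argument to the source paper's own index. We allow median UCB to begin with $m$ pulls of each arm, so that $m=1$ is the original algorithm.

**Theorem 3.** *(a) For $m=1$ and every $\epsilon<\frac12$, median UCB satisfies, with an absolute constant,*

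$$\mathsf{Reg}=O\Big(\sigma\sqrt{kTL}+\sigma\epsilon T+L\sum_i\Delta_i+\epsilon\Delta_{\max}T\Big).$$

*(b) For $\epsilon\le\epsilon_0<\frac12$ and $m=\lceil C\log T\rceil$ with a suitable $C$, the bound holds without its last term. Both $C$ and the implied constant depend only on $\epsilon_0$.*

Part (a) is the source paper's Theorem 4 when $\Delta_{\max}=O(\sigma)$. Lemma 1 shows that its last term is needed in general.

*Proof.* Since $\mathsf{Reg}\le\Delta_{\max}T$, in (a) we may assume $\epsilon\le\frac1{10}$. Put $a=b$ if $\epsilon\le\frac1{10}$ and $a=b+1$ otherwise, so that $a=O(\epsilon)$. Let $x=\mu_{i^*}-\sigma a$ and $\beta_n=4\sqrt{L/n}$.

*The best arm.* Let $B_n$ be the event that $i^*$ receives an $n$th pull and its index is then below $x$. Let $B=\bigcup_{m\le n\le T}B_n$. On $B_n$, at least half of its first $n$ rewards are below $x-\sigma\beta_n$. Let $\xi_j$ indicate that a $j$th reward is observed and lies below this value. By (2), $\xi_j=1$ has conditional probability at most $p=\frac12-D(a-b+\beta_n)$.

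If $\epsilon>\frac1{10}$, then $p\le\frac12-\kappa$. For $C\ge\kappa^{-2}$, (3) gives $\Pr(B)\le Te^{-2\kappa^2m}\le1/T$.

Now let $\epsilon\le\frac1{10}$. Markov's inequality applied to $((1-p)/p)^{\xi_1+\dots+\xi_n}$ gives $\Pr(B_n)\le(4p(1-p))^{n/2}$. The Gaussian tail $\bar\Phi=1-\Phi$ is log-concave, so $\bar\Phi(b+\beta_n)\le2\bar\Phi(b)\bar\Phi(\beta_n)$. Since $(1-\epsilon)\bar\Phi(b)=\frac12-\epsilon$, this yields

$$1-2p=2D(\beta_n)\ge(1-2\epsilon)(2\Phi(\beta_n)-1).$$

Comparing the Gaussian measures of a square and its inscribed disc gives $(2\Phi(\beta_n)-1)^2\ge1-e^{-\beta_n^2/2}$. Put $\rho=4\epsilon(1-\epsilon)$, $w=e^{-4L/n}$ and $q=\rho/(1-\rho)\le\min(7\epsilon,\frac9{16})$. Then

$$4p(1-p)=1-(1-2p)^2\le\rho+(1-\rho)w^2\le\max(w,q).$$

The last step holds because the quadratic is increasing and convex on $[0,1]$, with fixed points $q$ and $1$. Therefore $\Pr(B_n)\le T^{-2}+q^{n/2}$, and also $\Pr(B_1)\le p\le4p(1-p)\le T^{-2}+q$. Summing gives $\Pr(B)\le1/T+5q$ when $m=1$, and $\Pr(B)\le5/T$ when $m\ge4\log T$.

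Thus $T\Pr(B)$ is $O(1+\epsilon T)$ in (a) and $O(1)$ in (b).

*The other arms.* Suppose $g_i=\Delta_i-\sigma(a+b)>0$, and put $d_i=D(g_i/\sigma)$. Call the $j$th reward of arm $i$ low if it is below $x-\sigma\beta_j$, and define the final score $S_i$ as before. By (2) and $\Phi'\le\frac12$, the $j$th pull adds at least $d_i-\beta_j/2$ in conditional expectation. Since $\sum_{j\le N}\beta_j/2\le4\sqrt{LN}$, we get $\mathbb ES_i\ge d_i\bar N_i-4\sqrt{L\bar N_i}$.

Suppose that $B$ does not occur and that $N_i=n+1>m$. Before the last pull of arm $i$ its median was at least $x-\sigma\beta_n$. As $\beta_j\ge\beta_n$ for $j\le n$, at most half of its first $n$ rewards are low, so $S_i\le\frac12$. In every other case we use $S_i\le N_i$. Hence $S_i\le\sqrt{mN_i}+N_i\mathbf 1_B$ always. With $H=4\sqrt L+\sqrt m$ and $e_i=\mathbb E[N_i\mathbf 1_B]$, we obtain

$$d_i\bar N_i\le H\sqrt{\bar N_i}+e_i.$$

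*Summing.* If $g_i\le\sigma$, then (5) gives $g_i\bar N_i\le(\sigma/\kappa)(H\sqrt{\bar N_i}+e_i)$. If $g_i>\sigma$, then $d_i\ge\kappa$, and $H\sqrt{\bar N_i}\le\kappa\bar N_i/2+H^2/(2\kappa)$ gives $\bar N_i\le H^2/\kappa^2+2e_i/\kappa$. Since $\sum_ie_i=T\Pr(B)$,

$$\mathsf{Reg}\le\sigma(a+b)T+\frac{\sigma H}{\kappa}\sqrt{kT}+\frac{H^2}{\kappa^2}\sum_i\Delta_i+\frac{2(\sigma+\Delta_{\max})}{\kappa}\,T\Pr(B).$$

Both claims follow because $H=O(\sqrt L)$. □

## 4 CONCLUSIONS

The regret bound for corrupted Gaussian bandits follows from counting the rewards below a single level. The argument covers every $\epsilon<\frac12$ and gives a coefficient of $T$ that is optimal up to a factor $1-1/k$. Like median UCB, the algorithm stores all its observations, so the source paper's question about memory is not resolved here. We also leave open whether an equally short argument handles linear contextual bandits or MDPs.

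## REFERENCES

Shubhada Agrawal, Timothée Mathieu, Debabrota Basu, and Odalric-Ambrym Maillard. CRIMED: Lower and upper bounds on regret for bandits with unbounded stochastic corruption. *arXiv:2309.16563*, 2023.

Anonymous. Online learning under adversarial corruptions. Manuscript under double-blind review.

Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47(2–3):235–256, 2002.

Kazuoki Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

Olivier Cappé, Aurélien Garivier, Odalric-Ambrym Maillard, Rémi Munos, and Gilles Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *The Annals of Statistics*, 41(3):1516–1541, 2013.

Mengjie Chen, Chao Gao, and Zhao Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics*, 46(5):1932–1960, 2018.

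Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Steven R. Howard and Aaditya Ramdas. Sequential estimation of quantiles with applications to A/B-testing and best-arm identification. *arXiv:1906.09712*, 2019.

Peter J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1):73–101, 1964.

Tianyuan Jin and Hanbin Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. *arXiv:2612.50118*, 2026.

Sayash Kapoor, Kumar Kshitij Patel, and Purushottam Kar. Corruption-tolerant bandit learning. *Machine Learning*, 108(4):687–715, 2019.

Vikram Krishnamurthy. Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. *arXiv:2512.18409*, 2025.

Kevin A. Lai, Anup B. Rao, and Santosh Vempala. Agnostic estimation of mean and covariance. In *IEEE Symposium on Foundations of Computer Science*, pp. 665–674, 2016.

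Tze Leung Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

Laura Niss and Ambuj Tewari. What you see may not be what you get: UCB bandit algorithms robust to ε-contamination. In *Conference on Uncertainty in Artificial Intelligence*, 2020.

Balázs Szörényi, Róbert Busa-Fekete, Paul Weng, and Eyke Hüllermeier. Qualitative multi-armed bandits: A quantile-based approach. In *International Conference on Machine Learning*, PMLR 37:1660–1668, 2015.

Abraham Wald. Sequential tests of statistical hypotheses. *The Annals of Mathematical Statistics*, 16(2):117–186, 1945.
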